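\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}

\def\01{\{0,1\}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ceil}[1]{\lceil{#1}\rceil}
\newcommand{\floor}[1]{\lfloor{#1}\rfloor}
\newcommand{\bit}{\mathrm{bit}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newenvironment{proof}[1][Proof.]{\par\noindent\textbf{#1}}{\nobreak\leavevmode\hfill$\Box$\par\bigskip}

\begin{document}
\title{Shorter Binary Linear Locally Decodable Codes\\ and Cheaper Quantum Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give new constructions for \emph{locally decodable codes} and \emph{private information retrieval}. First, we encode $n$ bits in a binary linear 3-query LDC of length
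$
m=\exp\left(\exp\left((\log\log n)^{2+o(1)}\right)\right).
$
The decoder outputs the parity of three bits and never errs on an uncorrupted codeword. The best earlier codes of this kind, due to Ball, Podolskii and Prior~\cite{bpp}, have exponent $3$ in place of $2+o(1)$. They asked whether exponent $2$ is possible, and we answer this up to the $o(1)$.
Second, we give a single-server quantum PIR scheme with $O((\log n\log\log n)^{3/2})$ qubits of communication and no prior entanglement. It is private against an honest or specious server whose database is classical. The earlier bound in this model was $O(\log^2n\log\log n)$. Given $O(\log^2n\log\log n)$ reusable EPR pairs, a retrieval costs only $O(\log n(\log\log n)^2)$ qubits.
Both results use an error-correcting decoder to lower the degree of a polynomial with secret coefficients. The first also needs an integer linear form with many level sets that low-degree polynomials over $\F_2$ cannot tell apart.
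\end{abstract}

\section{Introduction}
\subsection{Locally decodable codes}

A \emph{locally decodable code} (LDC) maps an $n$-bit string $x$ to a codeword of length $m$, so that any $x_i$ can be found from a few randomly chosen positions even after a constant fraction of the codeword has been corrupted~\cite{kt}. The basic problem is to determine how short the code can be for a given number of queries.

For two queries and a binary alphabet the length must be exponential. This was shown for linear codes by Goldreich et~al.~\cite{gkst} and for all codes by Kerenidis and de Wolf~\cite{kdw}. Wehner and de Wolf~\cite{wdw} extended the general bound to large alphabets when the decoder reads few bits of each symbol, and singled out three or more queries as an open case. That case turned out to be very different. Yekhanin~\cite{yekhanin} and Efremenko~\cite{efremenko} found much shorter 3-query codes, the latter of length $\exp(\exp(O(\sqrt{\log n\log\log n})))$. The known lower bound is roughly cubic~\cite{agkm}.

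Recently Ball, Podolskii and Prior~\cite{bpp} reduced the length to $\exp(\exp(O((\log\log n)^2)))$. Their construction works over a field of large odd characteristic. The binary code that they derive from it is not linear, and its success guarantee is about $3/4$ even when nothing is corrupted. For binary \emph{linear} codes with exact decoding, the kind constructed by Yekhanin and Efremenko, they obtain only $\exp(\exp(O((\log\log n)^3)))$. They ask whether the cube can be replaced by a square. We prove that binary linear 3-query codes with exact decoding exist at length
$$
m=\exp\left(\exp\left((\log\log n)^{2+o(1)}\right)\right).
$$

We follow the plan of~\cite{bpp}. Write the index as $i=u\oplus\gamma$, where one party knows $u$ and another knows $\gamma$. Then $x_i$ is a polynomial in $u$ whose coefficients are hidden from the first party. That party receives masked products of public and hidden bits, and uses them to compute a value that cancels the terms of highest degree. The masks become hidden bits themselves, and the step is repeated. The step of~\cite{bpp} uses finite differences and rational weights, which do not survive reduction modulo~2.

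Our step has two new parts. Theorem~\ref{tool} shows how to lower the degree in many small groups of variables at once, by spreading a codeword over the groups and evaluating its decoder. Lemma~\ref{design} supplies what is needed inside one group. Although the code is linear over $\F_2$, the masks are integers modulo a power of two, and we use only their high-order digits.

\subsection{Private information retrieval}

In \emph{private information retrieval} (PIR)~\cite{cgks}, a user wants the bit $x_i$ of a database held by one or more servers, and no single server should learn $i$. With two classical servers and one round, Wehner and de Wolf proved that $(5-o(1))\log n$ bits are necessary. Lee has since raised the constant to 6 (see~\cite{bpp}). The upper bound has fallen from $O(n^{1/3})$~\cite{cgks} to $n^{o(1)}$~\cite{dg} and then to $\exp(O((\log\log n)^2))$~\cite{bpp}. Our codes come from a 2-server scheme that is linear over $\F_2$ and has communication $\exp((\log\log n)^{2+o(1)})$.

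Our second result concerns a single quantum server. If the server may run the protocol on a superposition of databases, then $\Omega(n)$ qubits are necessary~\cite{nayak,bb}. Le Gall~\cite{legall} showed that $O(\sqrt n)$ qubits suffice when the server is honest and its database is classical. In this model Kerenidis et~al.~\cite{kllr} obtained $O(\log^2n\log\log n)$ qubits without prior entanglement, and $O(\log n)$ qubits with $O(n)$ shared EPR pairs. Aharonov et~al.~\cite{abcgls} proved that such protocols remain private against \emph{specious} servers with a classical database. These may deviate, but must be able to restore the honest joint state at every step. They asked whether logarithmic communication requires a setup.

We show that without any setup, $O((\log n\log\log n)^{3/2})$ qubits suffice. We also reach communication $O(\log n(\log\log n)^2)$ with exponentially less entanglement than before, namely $O(\log^2n\log\log n)$ reusable EPR pairs. As in~\cite{kllr}, one quantum server plays many classical servers in turn. The saving comes from leaving most of the query with the server, and changing it from one role to the next by short messages.

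The results have clear limits. We do not reach the exact square asked for in~\cite{bpp}, we do not improve the communication of unrestricted 2-server PIR, and we do not reach $O(\log n)$ qubits without setup. The quantum scheme is not private against arbitrary malicious servers.

\section{Preliminaries}

Logarithms are to base 2 and $[\nu]=\{1,\ldots,\nu\}$. We view an index $i$ as a string of $\nu=O(\log n)$ bits, padding the database with zeros, and assume that $n$ is sufficiently large. For $S\subseteq[\nu]$ let $u^S=\prod_{j\in S}u_j$. The degree of a Boolean function in a set of variables is that of its multilinear polynomial over $\F_2$. We write $\bit_r(z)$ for the binary digit of weight $2^r$ of an integer $z\geq0$. We use three standard facts.
\begin{enumerate}
\item[(F1)] A function $\phi:\01^s\to\F_2$ contains the monomial $u_1\cdots u_s$ if and only if its support has odd size. If $\sum_u\phi(u)u^T=0$ for all $|T|<d$, then $\deg\phi\leq s-d$. This is the duality of Reed--Muller codes.
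\item[(F2)] By Lucas' theorem, $\bit_r(z)\equiv\binom{z}{2^r}\pmod2$. If $t<2^r$, then the parity of $\binom zt$ depends only on $z\bmod2^r$, and $\binom{2^r-1}{t}$ is odd.
\item[(F3)] By Vandermonde's identity, $\binom{z_1+\cdots+z_b}{t}$ is a sum of terms that each depend on at most $t$ of the $z_j$.
\end{enumerate}
By (F2) and (F3), if $z$ is an integer linear form in Boolean variables and $r<w$, then $\bit_r(z\bmod2^w)$ has degree at most $2^r$.

\begin{definition}
A map $C:\01^n\to\01^m$ is a $(q,\delta,\eps)$-\emph{LDC} if a randomized decoder, given $i$ and $q$ non-adaptive queries to any string within distance $\delta m$ of $C(x)$, outputs $x_i$ with probability at least $1/2+\eps$. The code is \emph{linear} if $C$ is linear over $\F_2$.
\end{definition}

\begin{definition}
In a one-round \emph{2-server PIR scheme}, the user sends a $t$-bit query to each server and determines $x_i$ with certainty from their answers. The distribution of each query is independent of $i$. The scheme is \emph{linear} if, for every query, the answer is an $\F_2$-linear function of $x$.
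\end{definition}

\begin{definition}\label{qpir}
In a \emph{quantum PIR scheme}, a server with classical input $x$ and a user with input $i$ exchange qubits and apply unitaries controlled by their inputs. Neither party measures or discards anything, except that the user finally measures a qubit and obtains $x_i$ with certainty. The scheme is \emph{private against an honest server} if, for every $x$ and at every step, the joint state of the server's qubits and the current message is independent of $i$.
\end{definition}

\section{Computing $f(\xi)$ from Masked Input}

\subsection{One secret}

Let $\xi\in\F_2^\lambda$ be a secret. A \emph{mask tree} of depth $k$ is a family of arbitrary vectors $c_\sigma\in\F_2^\lambda$, one for each binary string $\sigma$ of length less than $k$. The \emph{view} of $\xi$ at a leaf $\eta=\eta_0\ldots\eta_{k-1}$ is
$$
V_\eta=(v_0,\ldots,v_{k-1}),\qquad v_r=c_{\eta_0\ldots\eta_{r-1}}+\eta_r\xi .
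$$
We identify $\eta$ with the integer $\sum_r\eta_r2^r$. The next lemma iterates the degree-halving argument used in simultaneous-message protocols and PIR~\cite{bgkl,bi}.

\begin{lemma}\label{halving}
Let $p:\F_2^\lambda\to\F_2$ have degree at most $D<2^k$. There are polynomials $Q_{p,\eta}$, of degree at most $D/2^r$ in $v_r$ for each $r$, such that $\sum_\eta Q_{p,\eta}(V_\eta)=p(\xi)$ for every $\xi$ and every mask tree.
\end{lemma}

\begin{proof}
We use induction on $k$. If $k=0$, then $p$ is constant. Otherwise expand $p(v+v')$. Each monomial has degree at most $D/2$ in $v'$ or in $v$. In monomials of the first kind substitute $v'=v+\xi$, and in the remaining ones substitute $v=v'+\xi$. Taking $v=c$ and $v'=c+\xi$, where $c$ is the mask at the root, gives
$$
p(\xi)=\sum_{|T|\leq D}c^T\,p_{0,T}(\xi)+\sum_{|T|\leq D}(c+\xi)^T\,p_{1,T}(\xi).
$$
Here each $p_{b,T}$ has degree at most $\floor{D/2}$. Apply the induction hypothesis to $p_{b,T}$ in the subtree below $b$, and set $Q_{p,b\eta'}=\sum_Tv_0^T\,Q_{p_{b,T},\eta'}(v_1,\ldots,v_{k-1})$.
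\end{proof}

\subsection{A codeword of secrets}

In our applications a server sees only one leaf of each tree, and a group of public variables determines which one. We need the different leaves to look alike to low-degree polynomials.

\begin{definition}
A \emph{$(K,d)$-design} on $s$ variables consists of disjoint sets $D_0,\ldots,D_{K-1}\subseteq\01^s$ of odd size such that, for every $|T|<d$, the parity of $\sum_{u\in D_\eta}u^T$ is independent of $\eta$.
\end{definition}

For example, the singletons form a $(2^k,1)$-design on $k$ variables.

Fix disjoint groups $J_1,\ldots,J_g\subseteq S\subseteq[\nu]$, and let $S'$ be the rest of $S$. Put a $(2^k,d)$-design on the variables of each $J_j$, and let $\chi_{j,\eta}(u)$ be the indicator functions of its sets. By (F1),
$$
\Phi_S(u)=u^{S'}\prod_{j=1}^g\chi_{j,0}(u)
$$
is $u^S$ plus a sum of proper divisors of $u^S$. Each group $j$ has its own secret $\xi_j\in\F_2^\lambda$ and its own mask tree, with views $V^j_\eta$.

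\begin{theorem}\label{tool}
Let $\lambda<2^k$, let $\mathcal C\subseteq(\F_2^\lambda)^g$ be a code of distance greater than $g/2$, and let $f:\mathcal C\to\F_2$. There is an expression $A$, which is a sum of terms
\begin{equation}\label{shape}
u^{S'}\prod_{j=1}^g\chi_{j,\eta(j)}(u)\,Q_j\big(V^j_{\eta(j)}\big)
\end{equation}
with each $Q_j$ of degree at most $\lambda/2^r$ in the $r$th component of the view, such that the following holds. For every $\xi\in\mathcal C$ and all mask trees, $A+f(\xi)\Phi_S$ has degree at most $|S|-gd/4$ in $u$.
\end{theorem}

To evaluate $A$ at $u$, one needs $V^j_\eta$ only when $\chi_{j,\eta}(u)=1$.

\medskip
\begin{proof}
Define a linear operator $\mathcal E_j$ on functions $p:\F_2^\lambda\to\F_2$. Set $\mathcal E_j(1)=\chi_{j,0}$, and for each non-constant monomial $p$ set
$$
\mathcal E_j(p)=\sum_\eta\chi_{j,\eta}\,Q_{p,\eta}(V^j_\eta).
$$
Fix $\xi$ and the masks, and write $\mathcal E_j(p)=p(\xi_j)\chi_{j,0}+\mathcal N_j(p)$. Then $\mathcal N_j(1)=0$. For a non-constant monomial, Lemma~\ref{halving} gives
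$$
\mathcal N_j(p)=\sum_\eta(\chi_{j,\eta}+\chi_{j,0})\,Q_{p,\eta}(V^j_\eta).
$$
By (F1), every $\mathcal N_j(p)$ therefore has degree at most $|J_j|-d$ in $u$.

Let $P:(\F_2^\lambda)^g\to\F_2$ apply $f$ to a codeword nearest to its argument. Define
$$
A=u^{S'}\cdot(\mathcal E_1\otimes\cdots\otimes\mathcal E_g)(P).
$$
Expanding $P$ in monomials shows that $A$ is a sum of terms~(\ref{shape}). Now split each $\mathcal E_j$ into its two parts. For $H\subseteq[g]$, let $P_H$ be $P$ with every block $j\notin H$ fixed to $\xi_j$. Then
$$
A=u^{S'}\sum_{H\subseteq[g]}\Big(\prod_{j\notin H}\chi_{j,0}\Big)\Big(\bigotimes_{j\in H}\mathcal N_j\Big)(P_H).
$$
The term $H=\emptyset$ is $f(\xi)\Phi_S$. If $1\leq|H|\leq g/4$, the decoder corrects arbitrary errors in $H$. Thus $P_H$ is constant, and the term vanishes because $\mathcal N_j(1)=0$. Every other term has degree at most $|S|-|H|d\leq|S|-gd/4$.
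\end{proof}

\section{Binary Linear Codes with Three Queries}

\subsection{Designs inside the level sets of a linear form}

A design has \emph{scale} $2^a$ if some linear form $h(u)=\sum_j\theta_ju_j$ with integer coefficients satisfies $h(u)=2^a\eta$ for all $\eta$ and all $u\in D_\eta$. The singleton design on $k$ variables has scale 1, but has $k$ variables per unit of $d$. We reduce this ratio to $k^{o(1)}$.

\begin{lemma}\label{design}
There is a constant $C$ such that for every $k\geq2$ there is a $(2^k,d)$-design of scale $2^a$ on $s_0$ variables, with
$$
s_0/d\leq2^{C\sqrt{\log k}}\qquad\mbox{and}\qquad s_0,\,2^a\leq k\,2^{C\sqrt{\log k}}.
$$
\end{lemma}

The proof turns congruences into equations by storing the quotients as Hamming weights. This idea is due to Sherstov~\cite{sherstov} and is also used in~\cite{bpp}, where it is combined with analytic estimates over the rationals. We replace those estimates by a recursion that uses ternary codes.

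\medskip
\begin{proof}
Suppose $N+1$ is a power of two and $0\leq q\leq N$. We have $\binom Nq\binom qt=\binom Nt\binom{N-t}{q-t}$, and $\binom Nq$ and $\binom Nt$ are odd. Hence for $T\subseteq[N]$,
\begin{equation}\label{slice}
\sum_{Y\in\01^N,\ |Y|=q}Y^T\equiv\binom q{|T|}\pmod2 .
\end{equation}
In particular, if $d$ is a power of two, the strings of weight $0$ and those of weight $d$ form a $(2,d)$-design on $2d-1$ variables (compare~\cite{hegedus}). We call it the \emph{bit design}.

Let $b\geq16$ be a power of two. By the Gilbert--Varshamov bound there is a $(b/4)\times b$ matrix $G$, with entries in $\{0,1,2\}$, that generates a ternary code of dimension $b/4$ and distance at least $b/4$. Indeed, a ternary Hamming ball of radius $b/4$ has at most $3^{0.67b}$ points.

Suppose we have a $(K,d)$-design of scale $2^a$ on $s$ variables, with form $h$. Assume that $K\geq2^b$ and that $d\leq2^a$ is a power of two. We will construct a design with parameters
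\begin{equation}\label{rec}
K'\geq K^{b/8},\qquad d'=bd/4,\qquad 2^{a'}=2b\cdot2^a,\qquad s'\leq bs+b^2d .
\end{equation}
\noindent{\bf Outer sets.}
Let $p$ be the largest power of 3 not exceeding $K$. Put $K_1=\floor{p/(2b)}$ and $K'=K_1^{b/4}$. Since $K_1\geq K/(12b)\geq\sqrt K$, we have $K'\geq K^{b/8}$. Write $0\leq\eta<K'$ in base $K_1$, with digits $e_1,\ldots,e_{b/4}$ starting from the least significant. Let $O_\eta$ consist of all pairs $(z,Y)$, where $z\in\{0,\ldots,p-1\}^b$ and $Y_1,\ldots,Y_{b/4}\in\01^{2b-1}$, that satisfy the integer equations
$$
(Gz)_c-p\,|Y_c|=2b\,e_c\qquad(c=1,\ldots,b/4).
$$
Let $Z_\eta$ be the set of $z$ with $(Gz)_c\equiv2b\,e_c\pmod p$ for all $c$. Since $0\leq2b\,e_c<p$ and $0\leq(Gz)_c<2bp$, every $z\in Z_\eta$ prescribes weights $|Y_c|=q_c$ between $0$ and $2b-1$.

We claim that if $\phi$ depends on a set $I$ of coordinates of $z$, and $|I|+|T|<b/4$, then
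\begin{equation}\label{outer}
\sum_{(z,Y)\in O_\eta}\phi(z)\,Y^T\bmod2\quad\mbox{is independent of }\eta .
\end{equation}
Suppose $T$ has $t_c$ elements in $Y_c$. By~(\ref{slice}), summing over $Y$ replaces $Y^T$ by $\prod_c\binom{q_c}{t_c}$. Let $p'>0$ be an inverse of $p$ modulo $2b$. Then $q_c\equiv p'(Gz)_c\pmod{2b}$, whatever $e_c$ is. By (F2), the sum in~(\ref{outer}) is congruent to
$$
\sum_{z\in Z_\eta}\phi(z)\prod_c\binom{p'(Gz)_c}{t_c}.
$$
The summand no longer involves $\eta$. By (F3), it is a sum of functions that each depend on a set $I'$ of fewer than $b/4$ coordinates. The columns of $G$ outside $I'$ have full row rank modulo 3, so they define a surjection onto $\Z_p^{b/4}$. Every assignment to $I'$ thus has exactly $p^{3b/4-|I'|}$ extensions in $Z_\eta$. This proves~(\ref{outer}). The case $\phi=1$, $T=\emptyset$ shows that $|O_\eta|$ is odd.

\medskip\noindent{\bf Substitution.}
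Give each $z_j$ a block of $s$ variables, and each bit of $Y$ a block of $2d-1$ variables. This uses at most $bs+b^2d$ variables. Let $D'_\eta$ consist of all strings obtained from some $(z,Y)\in O_\eta$ as follows. Replace each $z_j$ by an element of $D_{z_j}$, and each bit of $Y$ by an element of the corresponding set of the bit design. The resulting string determines $(z,Y)$, and all the substituted sets have odd size. Hence the $D'_\eta$ are disjoint and have odd size.

Consider a monomial of degree less than $bd/4$. It has degree at least $d$ in fewer than $b/4$ blocks. Sum it over all replacements for a fixed $(z,Y)$. Each of these blocks contributes a factor that depends only on the symbol or bit it encodes. Each other block contributes a constant. The sum over $D'_\eta$ is therefore a fixed linear combination of sums~(\ref{outer}), so we have a $(K',bd/4)$-design.

On the block for $z_j$, the form $h$ equals $2^az_j$. On the block for a bit, $2^a/d$ times the Hamming weight equals $2^a$ times that bit. Consequently
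$$
2^a\sum_cK_1^{c-1}\big((Gz)_c-p\,|Y_c|\big)=2b\cdot2^a\eta
$$
is the value of an integer linear form in the new variables. This establishes~(\ref{rec}). The new design again satisfies our assumptions on $K$ and $d$.

\medskip\noindent{\bf Parameters.}
Start with the singleton design on $b$ variables. After $j$ steps,
$$
\log K\geq b(b/8)^j,\qquad d=(b/4)^j,\qquad2^a=(2b)^j,\qquad s\leq b(2b)^j .
$$
Take $b=2^{\ceil{\sqrt{\log k}}+3}$ and the least $j\geq0$ with $b(b/8)^j\geq k$, and keep the first $2^k$ sets. Then $j\leq\ceil{\sqrt{\log k}}$ and $(b/8)^j\leq k$. It follows that $s/d\leq b8^j$ and $s,2^a\leq b16^jk$, as required.
\end{proof}

\subsection{Lowering the degree}

Fix a design from Lemma~\ref{design} and put $w=a+k$. For hidden bits $\gamma\in\01^L$ and public bits $u\in\01^\nu$, consider the \emph{words}
\begin{equation}\label{words}
y_{j,l}=\beta_{j,l}+u_j\gamma_l\pmod{2^w}\qquad(j\in[\nu],\ l\in[L]),
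\end{equation}
with masks $\beta_{j,l}\in\Z_{2^w}$. Let $\gamma'$ consist of $\gamma$ and all binary digits of the masks. It has $L(1+\nu w)$ bits.

\begin{lemma}\label{stage}
Let $2s_0\leq s\leq\nu$ and $\nu^2\leq M<2^{k-1}$, with $M$ an integer. Suppose $F(\gamma,u)$ has degree at most $M$ in $\gamma$ and at most $s$ in $u$. There is a Boolean function $A(u,y)$, depending linearly on $F$, such that
$$
F'(\gamma',u)=F(\gamma,u)+A(u,y)
$$
has degree at most $3k2^aM$ in $\gamma'$ and at most $s'=(1-d/(16s_0))s$ in $u$.
\end{lemma}

\begin{proof}
The functions $F$ for which a suitable $A$ exists form a vector space. We show by induction on $|S|$ that it contains every monomial $\gamma^Eu^S$ with $|E|\leq M$ and $|S|\leq s$. We then fix one $A$ for each monomial and extend linearly. If $|S|\leq s'$, we can take $A=0$.

Suppose $|S|>s'\geq s/2$. Let $g=\floor{s/(2s_0)}\geq s/(4s_0)$. Choose $g$ disjoint groups of $s_0$ variables in $S$, and put our design on each. Let $\lambda=\ceil{2M/g}$. Then $g\leq2^\lambda$, $\lambda<2^k$ and $g\lambda\leq3M$. Encode $(\gamma_l)_{l\in E}$ in a Reed--Solomon code over $\F_{2^\lambda}$ of length $g$ and dimension $\ceil{g/2}$. The distance exceeds $g/2$, and each symbol $\xi_j\in\F_2^\lambda$ is an $\F_2$-linear function of $\gamma$. Define $f(\xi)=\gamma^E$.

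We check that the words supply the views required by Theorem~\ref{tool}. Suppose the variables of a group $J$ lie in $D_\eta$. For each $l\in E$ we can compute
$$
\sum_{j\in J}\theta_jy_{j,l}=b_l+2^a\eta\gamma_l\pmod{2^w},\qquad\mbox{where }b_l=\sum_{j\in J}\theta_j\beta_{j,l}\bmod2^w.
$$
For $0\leq r<k$, its digit of weight $2^{a+r}$ satisfies
\begin{equation}\label{digit}
\bit_{a+r}(b_l+2^a\eta\gamma_l)=\bit_{a+r}\big(b_l+2^a(\eta\bmod2^r)\gamma_l\big)\oplus\eta_r\gamma_l .
\end{equation}
For fixed $\gamma'$, the first term on the right depends only on $\eta_0\ldots\eta_{r-1}$. These digits are therefore the view of $(\gamma_l)_{l\in E}$ at leaf $\eta$ of a mask tree determined by $\gamma'$. Applying the linear map that defines the group's code symbol gives a view of that symbol.

Theorem~\ref{tool} now gives a function $A(u,y)$ such that $A+\gamma^E\Phi_S$ has degree at most $s-gd/4\leq s'$ in $u$. For each fixed $\eta$, the digit~(\ref{digit}) has degree at most $2^{a+r}$ in $\gamma'$. Every term~(\ref{shape}) thus has degree at most
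$$
g\sum_{r=0}^{k-1}\frac{\lambda}{2^r}\,2^{a+r}=g\lambda k2^a\leq3k2^aM
$$
in $\gamma'$. So $\gamma^E\Phi_S$ belongs to our vector space. Its monomials other than $\gamma^Eu^S$ belong to it by induction, which completes the proof.
\end{proof}

\subsection{The code}

\begin{theorem}\label{twoserver}
There is a linear one-round 2-server PIR scheme in which each query is uniform in $\01^t$, the first answer is one bit, the second answer has $\ell$ bits, and
$$
\log(t+\ell)\leq(\log\nu)^2\,2^{O(\sqrt{\log\log\nu})}=(\log\log n)^{2+o(1)},
$$
where $\nu=\ceil{\log n}$. The user outputs the parity of the first answer and a subset of the bits of the second. This subset depends only on $i$ and the user's randomness.
\end{theorem}

\begin{proof}
Let $\gamma^0\in\01^\nu$ and $F_0(\gamma^0,u)=x_{u\oplus\gamma^0}$. Apply Lemma~\ref{stage} repeatedly, starting with $s=\nu$ and $M=\nu^2$, until the bound $s$ drops below $2s_0$. This takes $R\leq\ceil{16(s_0/d)\ln\nu}$ stages. Stage $r$ has words $y^r$ and function $A_r$, and produces $\gamma^r$ and $F_r$.

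We must choose $k$ so that $M<2^{k-1}$ throughout. At all times $M\leq\nu^2(3k2^a)^R$. By Lemma~\ref{design}, there is an absolute constant $C'$ with
$$
1+\log M\leq2^{C'\sqrt{\log k}}\log\nu .
$$
Take $k=\ceil{2^{2C'\sqrt{\log\log\nu}}\log\nu}$. For large $\nu$ we have $\sqrt{\log k}<2\sqrt{\log\log\nu}$, so the right side is less than $k$.

The user picks $\gamma^0$ and all masks uniformly, and sets $u=i\oplus\gamma^0$. Then
$$
x_i=\sum_{r=1}^RA_r(u,y^r)+F_R(\gamma^R,u).
$$
The first server receives $(u,y^1,\ldots,y^R)$ and returns the sum of the $A_r$. The second receives $\gamma^R$ and returns the coefficients of the monomials of degree less than $2s_0$ in $F_R(\gamma^R,\cdot)$. The user adds to the first answer those coefficients whose monomials equal 1 at $u$. Both answers are linear in $x$.

The second query is uniform by construction. For fixed $i$, the first query is a bijective image of the second, since $u$ determines $\gamma^0$ and then~(\ref{words}) determines the masks stage by stage. Finally, $t=\nu(1+\nu w)^R$ and $\ell\leq(\nu+1)^{2s_0}$. Each of $R$, $s_0$ and $w$ is at most $2^{O(\sqrt{\log\log\nu})}\log\nu$, which gives the stated bound.
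\end{proof}

As in~\cite{bpp}, we spend one more query to obtain a binary alphabet.

\begin{theorem}\label{ldc}
There is a linear code $C:\01^n\to\01^m$ with $m=\exp(\exp((\log\log n)^{2+o(1)}))$ that is a $(3,\delta,1/2-3\delta)$-LDC for every $0\leq\delta<1/6$. The decoder outputs the parity of the three bits it reads.
\end{theorem}

\begin{proof}
Let $a_1(q)\in\F_2$ and $a_2(q)\in\F_2^\ell$ be the answers in Theorem~\ref{twoserver}. The codeword has three parts, each indexed by $(q,z)\in\01^t\times\01^\ell$. The first part stores $a_1(q)$, and the other two store $z\cdot a_2(q)$. Thus $m=3\cdot2^{t+\ell}$.

The decoder runs the user to obtain $q_1,q_2$ and $\psi\in\F_2^\ell$ with $x_i=a_1(q_1)+\psi\cdot a_2(q_2)$. It picks a uniform $z$, and reads positions $(q_1,z)$, $(q_2,z)$ and $(q_2,z+\psi)$ in the three parts. On $C(x)$ their parity is $x_i$. Each position is uniform in its part, so the probability of reading any of $\delta m$ corrupted positions is at most $3\delta$.
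\end{proof}

The three positions correspond to vectors in $\F_2^n$ that sum to the $i$th unit vector. They therefore also form a perfectly private 3-server distributed point function over $\F_2$, with keys of length $\exp((\log\log n)^{2+o(1)})$. Here too the exponent in~\cite{bpp} is 3.

\section{Quantum Private Information Retrieval}

In this section $\nu$ is the least power of two with $\nu\geq\log n$, and $k=\log\nu+1$.

\subsection{Lowering the degree with short words}

We can now afford a smaller drop in degree per stage, but the total length of the words matters. So we use singleton designs, and multiply each public bit by only a small part of an encoding of $\gamma$.

\begin{lemma}\label{short}
Let $2k\leq s\leq\nu$. There is a bilinear map $B:\F_2^\nu\times\F_2^\nu\to\F_2^L$, with $L=O(k^2\nu^2/s)$, that has the following property. For every Boolean function $F(\gamma,u)$ of degree at most $s$ in $u$, there is a Boolean function $A$ such that for all $\gamma$ and $\beta$,
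$$
F(\gamma,u)+A\big(u,\beta+B(\gamma,u)\big)
$$
has degree at most $s'=(1-1/(16k))s$ in $u$.
\end{lemma}

\begin{proof}
Let $g=\floor{s/(2k)}\geq s/(4k)$, $g'=\ceil{g/2}$ and $\lambda=\max\{k,\ceil{\nu/g'}\}$. Then $\lambda\leq\nu<2^k$ and $\lambda=O(k\nu/s)$. Take a complete binary tree with leaf set $[\nu]$. Encode $\gamma$ in a Reed--Solomon code of dimension $g'$ over $\F_{2^\lambda}$, with one symbol $\xi_v$ for each of the $2\nu-1$ nodes $v$. Let $B(\gamma,u)$ list the vectors $u_j\xi_v$, for each leaf $j$ and each of the $k$ nodes $v$ on its path to the root. Its length is $L=\nu k\lambda$.

Suppose $s'<|S|\leq s$. Visit the nodes from the leaves upward. Whenever at least $k$ unused elements of $S$ lie below the current node, make $k$ of them into a group assigned to that node. By induction, at most $k-1$ unused elements remain below a node after its visit. We therefore get $\floor{|S|/k}\geq g$ disjoint groups, assigned to distinct nodes. Keep $g$ of them. The symbols at these nodes determine $\gamma$ and form a code of distance greater than $g/2$.

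Consider a group $J$ assigned to $v$. The $k$ words $\beta_{j,v}+u_j\xi_v$, for $j\in J$, are the view of $\xi_v$ at leaf $(u_j)_{j\in J}$ of a mask tree whose masks depend only on the level. Apply Theorem~\ref{tool} with singleton designs. Since $s-g/4\leq s'$, it proves the lemma for $F=f(\gamma)\Phi_S(u)$, for every $f$. The general case follows by linearity and induction on $|S|$, as in Lemma~\ref{stage}.
\end{proof}

\subsection{The protocol}

The server will compute reversibly on registers with uniformly random contents, restoring them after use. This technique goes back to Ben-Or and Cleve~\cite{bc} and to catalytic computation~\cite{catalytic}. Cook and Mertz~\cite{cm} combined it with polynomial interpolation, and Henzinger, Pyne and Ragavan~\cite{hpr} connected it with PIR.

\begin{theorem}\label{quantum}
For every integer $\Delta$ with $k^2\leq\Delta\leq\nu$, there is a quantum PIR scheme, private against an honest server, that communicates $O(\Delta\nu)$ qubits and uses $O(k^3\nu^2/\Delta)$ shared EPR pairs. The pairs are unchanged at the end.
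\end{theorem}

\begin{proof}
We first write $x_i$ as a sum of values, and then show how the server adds them up.

\medskip\noindent{\bf The identity.}
Let $s_r=(1-1/(16k))^r\nu$, and let $R=O(k^2)$ be least with $s_R\leq\Delta$. For $1\leq r\leq R$, let $B_r$ be the map of Lemma~\ref{short} for $s=s_{r-1}$, and let $L_r$ be its length. Register $r$ holds $\rho_r=(\gamma_r,\beta_r)\in\F_2^\nu\times\F_2^{L_r}$. Define the permutation
$$
\pi_{r,i}(\gamma,\beta)=\big(\gamma+i,\ \beta+B_r(\gamma,\gamma+i)\big).
$$
Put $P_0(i)=x_i$. Suppose $P_{r-1}$ has degree at most $s_{r-1}$ and is determined by $x,\rho_1,\ldots,\rho_{r-1}$. Apply Lemma~\ref{short} to $F(\gamma,u)=P_{r-1}(u+\gamma)$. This gives a function $A_r$, determined by the same data, such that
$$
P_r(i)=P_{r-1}(i)+A_r(\pi_{r,i}(\rho_r))
$$
has degree at most $s_r$ in $i$.

Evaluate the multilinear polynomial $P_R$ over $\F=\F_{2^k}$. Choose distinct nonzero $\alpha_0,\ldots,\alpha_\Delta\in\F$. By interpolation there are constants $\kappa_j$ such that $P_R(i)=\sum_j\kappa_jP_R(i+\alpha_jz)$ for all $z\in\F^\nu$. Let $\tau:\F\to\F_2$ be $\F_2$-linear with $\tau(1)=1$, and put $W_j(z)=\tau(\kappa_jP_R(\alpha_jz))$. For all $\rho_1,\ldots,\rho_R$ and $z$,
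\begin{equation}\label{identity}
x_i=\sum_{r=1}^RA_r(\pi_{r,i}(\rho_r))+\sum_{j=0}^{\Delta}W_j(z+\alpha_j^{-1}i).
\end{equation}

\noindent{\bf The messages.}
The server has registers $\rho_1,\ldots,\rho_R$ and $z$, a $\nu$-qubit scratch register $e$, and an output qubit $o$. Each of these qubits is half of an EPR pair whose other half stays with the user. Their number is
$$
N=O\Big(k\nu+\sum_{r=1}^R\frac{k^2\nu^2}{s_{r-1}}\Big)=O(k^3\nu^2/\Delta).
$$
The user can add $i$ to a $\nu$-qubit register by receiving it and sending it back. More generally, let $\Lambda$ be an $\F_2$-linear map into a register $Y$ of any length. It may depend on registers other than $Y$ and $e$. The steps
$$
Y\leftarrow Y+\Lambda(e),\qquad e\leftarrow e+i,\qquad Y\leftarrow Y+\Lambda(e),\qquad e\leftarrow e+i
$$
add $\Lambda(i)$ to $Y$ and restore $e$. They cost $4\nu$ qubits. Since $B_r(\gamma,\gamma+i)=B_r(\gamma,\gamma)+B_r(\gamma,i)$, the parties can apply $\pi_{r,i}$ or its inverse with $O(\nu)$ qubits. The same holds for the shift of $z$ by $\alpha_j^{-1}i$.

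For each $r$ in turn, they apply $\pi_{r,i}$ to register $r$, the server adds the value of $A_r$ to $o$, and they undo $\pi_{r,i}$. The server can perform this addition because registers $1,\ldots,r-1$ have their original contents. Then for each $j$ they shift $z$, the server adds the value of $W_j$ to $o$, and they undo the shift. The total communication is $O((R+\Delta)\nu)=O(\Delta\nu)$.

\medskip\noindent{\bf Correctness and privacy.}
By~(\ref{identity}), the net effect on every basis state is to add $x_i$ to $o$. The server sends $o$ to the user, who writes the parity of $o$ and its partner into a fresh qubit. That qubit equals $x_i$. The user adds it to $o$ and returns $o$, which restores all the pairs.

For fixed $x$ and $i$, every step permutes the basis states of the $N$ working qubits. At every moment these qubits and their partners are therefore in a state
$$
2^{-N/2}\sum_{\omega\in\01^N}\ket{\omega}\ket{\Pi(\omega)}
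$$
for some permutation $\Pi$. The first register never leaves the user. Hence the server's qubits and the current message are jointly maximally mixed, whatever $i$ is.
\end{proof}

The user can also create the EPR pairs and send the server its halves as a first message, which is maximally mixed as well. Taking $\Delta=\ceil{\sqrt{\nu k^3}}$ and $\Delta=k^2$, respectively, gives the following.

\begin{corollary}\label{qcor}
For an honest server with a classical database, there is a private quantum PIR scheme with no prior entanglement and communication $O((\log n\log\log n)^{3/2})$. Alternatively, after one message of $O(\log^2n\log\log n)$ qubits, the user can make any number of private retrievals at $O(\log n(\log\log n)^2)$ qubits each.
\end{corollary}

Aharonov et~al.\ call privacy for classical databases \emph{anchored}. They prove that a measurement-free protocol with perfect anchored privacy against honest servers has anchored privacy error at most $3\sqrt{2\eps}$ against $\eps$-specious servers~\cite[Theorem~3.2]{abcgls}. Such a server can, at every step, locally restore the honest joint state to within trace distance $\eps$. Their definition also allows the index to be entangled with a reference system. Our user keeps the index register and uses it only as a control, so the server's state is maximally mixed and independent of that reference. Their theorem thus applies to our scheme.

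\section{Conclusion and Future Work}

We showed that linearity over $\F_2$ and exact decoding cost at most an $o(1)$ in the exponent of $\log\log n$, compared with the shortest known 3-query codes. We also lowered the exponent of $\log n$ from 2 to $3/2$ for quantum PIR without setup, with an honest or specious server and a classical database.

Two losses separate Theorem~\ref{ldc} from an exact square. The ratio $s_0/d$ in Lemma~\ref{design} is not constant, and each stage multiplies the degree in the hidden bits by $3k2^a$. Removing the first loss is a self-contained question about level sets of integer linear forms. For quantum PIR, our protocols have communication times entanglement equal to $(\log n)^{3+o(1)}$, and a better tradeoff could lower the exponent $3/2$. The larger questions raised by~\cite{wdw} remain: whether three queries are compatible with polynomial length, and whether general one-round 2-server PIR needs more than $O(\log n)$ bits.

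\begin{thebibliography}{99}
\small
\setlength{\itemsep}{0pt}

\bibitem{abcgls} D.~Aharonov, Z.~Brakerski, K.-M.~Chung, A.~Green, C.-Y.~Lai, and O.~Sattath. On quantum advantage in information theoretic single-server PIR. In \emph{Eurocrypt}, 2019. arXiv:1902.09768.

\bibitem{agkm} O.~Alrabiah, V.~Guruswami, P.~Kothari, and P.~Manohar. A near-cubic lower bound for 3-query locally decodable codes from semirandom CSP refutation. In \emph{STOC}, 2023.

\bibitem{bgkl} L.~Babai, A.~G\'al, P.~Kimmel, and S.~Lokam. Communication complexity of simultaneous messages. \emph{SIAM J. Comput.}, 33(1), 2003.

\bibitem{bpp} M.~Ball, V.~Podolskii, and M.~Prior. Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483, 2026.

\bibitem{bb} \"A.~Baumeler and A.~Broadbent. Quantum private information retrieval has linear communication complexity. \emph{J. Cryptology}, 28, 2015. arXiv:1304.5490.

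\bibitem{bi} A.~Beimel and Y.~Ishai. Information-theoretic private information retrieval: A unified construction. In \emph{ICALP}, 2001.

\bibitem{bc} M.~Ben-Or and R.~Cleve. Computing algebraic formulas using a constant number of registers. \emph{SIAM J. Comput.}, 21(1), 1992.

\bibitem{catalytic} H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff, and F.~Speelman. Computing with a full memory: Catalytic space. In \emph{STOC}, 2014.

\bibitem{cgks} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan. Private information retrieval. \emph{J. ACM}, 45(6), 1998.

\bibitem{cm} J.~Cook and I.~Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. In \emph{STOC}, 2024.

\bibitem{dg} Z.~Dvir and S.~Gopi. 2-server PIR with subpolynomial communication. \emph{J. ACM}, 63(4), 2016.

\bibitem{efremenko} K.~Efremenko. 3-query locally decodable codes of subexponential length. \emph{SIAM J. Comput.}, 41(6), 2012.

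\bibitem{gkst} O.~Goldreich, H.~Karloff, L.~Schulman, and L.~Trevisan. Lower bounds for linear locally decodable codes and private information retrieval. \emph{Computational Complexity}, 15(3), 2006.

\bibitem{hegedus} G.~Heged\H{u}s. Balancing sets of vectors. \emph{Studia Sci. Math. Hungar.}, 47(3), 2010.

\bibitem{hpr} A.~Henzinger, E.~Pyne, and S.~Ragavan. Catalytic tree evaluation from matching vectors. arXiv:2602.14320, 2026.

\bibitem{kt} J.~Katz and L.~Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In \emph{STOC}, 2000.

\bibitem{kllr} I.~Kerenidis, M.~Lauri\`ere, F.~Le~Gall, and M.~Rennela. Privacy in quantum communication complexity. arXiv:1409.8488, 2014.

\bibitem{kdw} I.~Kerenidis and R.~de~Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. \emph{J. Comput. Syst. Sci.}, 69(3), 2004.

\bibitem{legall} F.~Le~Gall. Quantum private information retrieval with sublinear communication complexity. \emph{Theory of Computing}, 8, 2012. arXiv:1107.5881.

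\bibitem{nayak} A.~Nayak. Optimal lower bounds for quantum automata and random access codes. In \emph{FOCS}, 1999.

\bibitem{sherstov} A.~Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. \emph{Combinatorica}, 33(1), 2013.

\bibitem{wdw} S.~Wehner and R.~de~Wolf. Improved lower bounds for locally decodable codes and private information retrieval. In \emph{ICALP}, 2005. quant-ph/0403140.

\bibitem{yekhanin} S.~Yekhanin. Towards 3-query locally decodable codes of subexponential length. \emph{J. ACM}, 55(1), 2008.

\end{thebibliography}

\end{document}
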